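# A Short Convergence Proof for the Linearized Augmented Lagrangian Method with Inexact Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized augmented Lagrangian (AL) method needs a proximal mapping that often can only be computed approximately. Nien and Fessler showed that it converges, with an ergodic $O(1/k)$ primal-dual gap, when the square roots of the inner errors are summable. We give a short, self-contained proof. The main step compares the inexact update with one point on the segment joining it to a solution. No $\varepsilon$-subdifferentials, recursion lemma, or preliminary bound on the iterates are needed. The resulting constant is sharp and does not deteriorate as the majorization becomes tight. We also identify a normalization mismatch in the original statement and determine exactly when its printed bound holds.

## I. Introduction

Splitting methods handle the data term and the regularizer of an inverse problem in separate steps. In the linearized AL method, the image update is a denoising problem, usually solved by a few inner iterations. Motivated by X-ray CT, Nien and Fessler [1] studied how the resulting errors accumulate. Their main result [1, Theorem 2] gives convergence of the iterates and an explicit bound on the primal-dual gap.

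Their proof first rewrites the method as the Chambolle–Pock algorithm [2]. It then describes the inexact step by an $\varepsilon$-subdifferential lemma of Schmidt *et al.* [3], and controls the extrapolation terms by Young's inequality. The summed estimate still contains the unknown distances from the iterates to the solution. These are bounded by a second lemma of [3] and substituted back. Rasch and Chambolle [4] use the same two lemmas for a variant that extrapolates the other variable. Lu and Yang [5] give a four-line proof for exact updates, but their inexact version assumes a bounded domain and measures errors in the subgradient.

This paper works directly with the AL iterates and proves one inequality for each half of an iteration. Together they show that the square root of the energy plus the accumulated gap grows by at most $\sqrt{\varepsilon_k}$ per step. The rate follows at once, and the same inequalities give convergence of the iterates.

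Several ingredients are borrowed. The energy is the standard one for proximal alternating direction methods [6], and the stacked matrix $S$ below appears in [1]. Comparison along a segment is the textbook route to the optimality inequality of an exact minimizer; here the comparison point is optimized instead of being sent to the endpoint. A related free parameter, obtained from Young's inequality, appears in the analysis of Catalyst [7]. Liu and Hu [8] move a comparison point along segments to obtain sharp last-iterate bounds for Douglas–Rachford splitting with exact proximal steps and perturbed states. Our final subsequence argument is the usual quasi-Fejér one [9].

Section II states the results and compares them with [1]. Section III proves the main theorem, Section IV gives worst-case examples, and Section V concludes.

## II. Background

### A. Linearized AL method

Let $g$ and $h$ be closed proper convex functions on finite-dimensional Euclidean spaces, and let $A$ be a matrix with transpose $A'$. The problem is

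$$\min_x\; g(Ax)+h(x). \tag{1}$$

Fix $\rho>0$ and $L>\|A\|^2$. Put $\sigma=1/(\rho L)$, $G=LI-A'A\succ0$, and $\|x\|_G^2=\langle x,Gx\rangle$. Given $(x^k,u^k,d^k)$, the method chooses $x^{k+1}$ as an approximate minimizer of

$$\phi_k(x)=h(x)+\tfrac\rho2\|Ax-u^k-d^k\|^2+\tfrac\rho2\|x-x^k\|_G^2$$

and then sets

$$
\begin{cases}
u^{k+1}=\arg\min_u\big\{g(u)+\tfrac\rho2\|Ax^{k+1}-u-d^k\|^2\big\},\\
d^{k+1}=d^k-Ax^{k+1}+u^{k+1}.
\end{cases}\tag{2}
$$

The two error criteria of [1] are

$$\|x^{k+1}-\arg\min\phi_k\|\le\delta_k \tag{3}$$

and

$$\phi_k(x^{k+1})\le\min\phi_k+\varepsilon_k. \tag{4}$$

Write $z^k=-\rho d^k$ and

$$\Omega(z,x)=-\langle z,Ax\rangle+g^*(z)-h(x),$$

where $g^*$ is the convex conjugate of $g$. A pair $(\hat z,\hat x)$ is a saddle point of $\min_z\max_x\Omega$ exactly when $\hat z\in\partial g(A\hat x)$ and $-A'\hat z\in\partial h(\hat x)$. In that case $\hat x$ solves (1). The energy relative to $(\hat z,\hat x)$ is

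$$E_k=\tfrac\rho2\|u^k-A\hat x\|^2+\tfrac\rho2\|x^k-\hat x\|_G^2+\tfrac1{2\rho}\|z^k-\hat z\|^2 .$$

### B. Convergence properties with inexact updates

The theorems are numbered as in [1]. The first is a companion result, deduced there from Eckstein and Bertsekas [10]. A direct proof is in the supplementary material.

**Theorem 1.** *Let the iterates satisfy (2) and (3), with $\sum_k\delta_k<\infty$. If $\Omega$ has a saddle point, then $(z^k,x^k)$ converges to a saddle point $(z^\star,x^\star)$, and $u^k\to Ax^\star$. Otherwise $(x^k,u^k,d^k)$ is unbounded.*

The second is the main result. Let $\bar z_k=\frac1k\sum_{j=1}^kz^j$ and $\bar x_k=\frac1k\sum_{j=1}^kx^j$.

**Theorem 2.** *Let the iterates satisfy (2) and (4), from any starting point, and let $(\hat z,\hat x)$ be any saddle point of $\Omega$. For every $k\ge1$,*

$$\Omega(\bar z_k,\hat x)-\Omega(\hat z,\bar x_k)\le\frac1k\Big(\sqrt{E_0}+\sum_{j=0}^{k-1}\sqrt{\varepsilon_j}\Big)^2. \tag{5}$$

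*If $\sum_k\sqrt{\varepsilon_k}<\infty$, then $(z^k,x^k)$ is bounded and converges to a saddle point $(z^\star,x^\star)$, and $u^k\to Ax^\star$.*

For comparison, put $D=1-\|A\|^2/L\in(0,1]$. The bound printed in [1] is

$$\frac{(C+2A_k+\sqrt{B_k})^2}{k}, \tag{6}$$

where

$$C=\frac{\|x^0-\hat x\|}{\sqrt{2\sigma}}+\frac{\|z^0-\hat z\|}{\sqrt{2\rho}},\qquad A_k=\sum_{j<k}\sqrt{\frac{\varepsilon_j}{D\sigma}},\qquad B_k=\sum_{j<k}\varepsilon_j .$$

The proof in [1] assumes that the initial extrapolated multiplier, $z^0+\rho(Ax^0-u^0)$, equals $z^0$. This means $u^0=Ax^0$, and then

$$E_0=\frac{\|x^0-\hat x\|^2}{2\sigma}+\frac{\|z^0-\hat z\|^2}{2\rho}\le C^2 .$$

The tolerance is normalized in two different ways in [1], and (5) covers both.

- **In the proof in [1],** $\varepsilon_k$ is the error in $\sigma\phi_k$. Apply (5) with $\varepsilon_k/\sigma$ in place of $\varepsilon_k$. This gives at most $(C+A_k)^2/k$, so (6) holds for all parameters.
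- **In the statement in [1],** $\varepsilon_k$ is the error in $\phi_k$. If $D\sigma\le4$, then $\sum_{j<k}\sqrt{\varepsilon_j}\le2A_k$, so (5) again implies (6). For every choice of parameters with $D\sigma>4$, Section IV-A gives a counterexample to (6).

As in the proof in [1], the limit is some saddle point. It cannot be prescribed when there are several.

## III. Proposed proof

### A. Two inequalities for one iteration

Fix $\hat x\in\operatorname{dom}h$ and $\hat z\in\operatorname{dom}g^*$. The gap splits as $\Omega(z,\hat x)-\Omega(\hat z,x)=F(z)+H(x)$, where

$$F(z)=g^*(z)-g^*(\hat z)-\langle z-\hat z,A\hat x\rangle,\qquad H(x)=h(x)-h(\hat x)+\langle\hat z,A(x-\hat x)\rangle .$$

Both functions are convex. Both are nonnegative if $(\hat z,\hat x)$ is a saddle point. With

$$S=\begin{bmatrix}A\\G^{1/2}\end{bmatrix},\qquad v^k=\begin{bmatrix}u^k\\G^{1/2}x^k\end{bmatrix},$$

we have $E_k=\frac\rho2\|v^k-S\hat x\|^2+\frac1{2\rho}\|z^k-\hat z\|^2$ and

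$$\phi_k(x)=h(x)+\langle z^k,Ax\rangle+\tfrac\rho2\|Sx-v^k\|^2+\text{const}. \tag{7}$$

The two halves of an iteration are linked by the quadratic

$$
\begin{aligned}
Q_k(x)&=\tfrac1{2\rho}\|z^k-\hat z+\rho A(x-\hat x)\|^2+\tfrac\rho2\|x-\hat x\|_G^2\\
&=\tfrac1{2\rho}\|z^k-\hat z\|^2+\langle z^k-\hat z,A(x-\hat x)\rangle+\tfrac\rho2\|S(x-\hat x)\|^2 .
\end{aligned}
$$

**The $u$- and $d$-updates.** The updates (2) say that

$$z^k+\rho Ax^{k+1}=z^{k+1}+\rho u^{k+1},\qquad z^{k+1}\in\partial g(u^{k+1}).$$

Substitute the identity into the first form of $Q_k$ and expand the square. Since $u^{k+1}\in\partial g^*(z^{k+1})$, we get

$$Q_k(x^{k+1})=E_{k+1}+\langle z^{k+1}-\hat z,\,u^{k+1}-A\hat x\rangle\ \ge\ E_{k+1}+F(z^{k+1}). \tag{8}$$

**The $x$-update.** Suppose $\phi_k(p)\le\min\phi_k+\varepsilon$, and let $0<\theta<1$. Write $a=S(p-\hat x)$ and $b=v^k-S\hat x$. Compare $p$ with $\theta p+(1-\theta)\hat x$. By (7) and the convexity of $h$,

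$$
\begin{aligned}
\frac{\varepsilon}{1-\theta}
&\ge\frac{\phi_k(p)-\phi_k(\theta p+(1-\theta)\hat x)}{1-\theta}\\
&\ge h(p)-h(\hat x)+\langle z^k,A(p-\hat x)\rangle+\tfrac\rho2\big((1+\theta)\|a\|^2-2\langle a,b\rangle\big)\\
&=H(p)+Q_k(p)-\tfrac1{2\rho}\|z^k-\hat z\|^2+\tfrac\rho{2\theta}\big(\|\theta a-b\|^2-\|b\|^2\big).
\end{aligned}
$$

The two subtracted terms total at most $E_k/\theta$, so

$$Q_k(p)+H(p)+\frac\rho{2\theta}\|\theta a-b\|^2\le\frac{E_k}\theta+\frac\varepsilon{1-\theta}. \tag{9}$$

Drop the square and take $\theta=\sqrt{E_k}/(\sqrt{E_k}+\sqrt\varepsilon)$, or let $\theta$ tend to an endpoint if $E_k\varepsilon=0$. This gives

$$Q_k(p)+H(p)\le\big(\sqrt{E_k}+\sqrt\varepsilon\big)^2. \tag{10}$$

### B. Proof of Theorem 2

**Rate.** Let $(\hat z,\hat x)$ be a saddle point, and set

$$R_k=E_k+\sum_{j=1}^k\big(F(z^j)+H(x^j)\big)\ \ge\ E_k .$$

By (8) and (10) with $p=x^{k+1}$,

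$$R_{k+1}\le R_k+2\sqrt{E_k\varepsilon_k}+\varepsilon_k\le\big(\sqrt{R_k}+\sqrt{\varepsilon_k}\big)^2 .$$

Hence $\sqrt{R_k}\le\sqrt{E_0}+\sum_{j<k}\sqrt{\varepsilon_j}$. Jensen's inequality gives $F(\bar z_k)+H(\bar x_k)\le R_k/k$, which proves (5).

**Convergence.** Assume $\sum_k\sqrt{\varepsilon_k}<\infty$. Since $F,H\ge0$, (8) and (10) give

$$\sqrt{E_{k+1}}\le\sqrt{Q_k(x^{k+1})}\le\sqrt{E_k}+\sqrt{\varepsilon_k}.$$

Thus $\sqrt{E_k}+\sum_{j\ge k}\sqrt{\varepsilon_j}$ is nonincreasing, and $E_k$ and $Q_k(x^{k+1})$ have a common finite limit $E$. This holds for every saddle point used as reference. Since $G\succ0$, the iterates are bounded.

Choose a subsequence along which $(z^k,x^k,u^k,x^{k+1})\to(z^\star,x^\star,u^\star,p^\star)$, and let $v^\star$ be the corresponding limit of $v^k$. For fixed $\theta$, drop $H\ge0$ from (9) and pass to the limit:

$$\tfrac\rho2\|\theta S(p^\star-\hat x)-(v^\star-S\hat x)\|^2\le(1-\theta)E .$$

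Letting $\theta\to1$ yields $Sp^\star=v^\star$. That is, $p^\star=x^\star$ and $u^\star=Ax^\star$.

The graph of $\partial g$ is closed, so $z^\star\in\partial g(Ax^\star)$. Next, pass to the limit in $\phi_k(x^{k+1})\le\phi_k(x)+\varepsilon_k$, using (7) and the lower semicontinuity of $h$:

$$h(x^\star)+\langle z^\star,Ax^\star\rangle\le h(x)+\langle z^\star,Ax\rangle+\tfrac\rho2\|S(x-x^\star)\|^2\quad\text{for all }x .$$

So $x^\star$ minimizes the right-hand side. The quadratic term has zero gradient there, and therefore $-A'z^\star\in\partial h(x^\star)$.

Thus $(z^\star,x^\star)$ is a saddle point. The energy relative to it converges, and it tends to zero along the subsequence. Its limit is therefore zero, and $(z^k,x^k,u^k)\to(z^\star,x^\star,Ax^\star)$. ∎

## IV. Worst-case examples

These examples justify the comparison with [1]. The proofs do not depend on them.

### A. Sharpness of the constant

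We adapt the absolute-value example familiar from the exact proximal point method [11]. Let $x=(\xi,\eta)$, $A=(0\ \ \alpha)$ with $\alpha^2<L$, $g=0$, and $h(x)=\mu|\xi|$. Use the saddle point at the origin. Start from $\xi^0=\sqrt{2\sigma}$ and $\eta^0=u^0=d^0=0$, so that $C=E_0=1$. We keep $\eta^j=0$, and then $u^j=d^j=0$ and

$$\phi_j(\xi,\eta)=\mu|\xi|+\tfrac1{2\sigma}\big((\xi-\xi^j)^2+\eta^2\big).$$

Fix $s>0$ and an integer $N\ge1$. Let $\varepsilon_j=(s/N)^2$ for $j<N$, and $\varepsilon_j=0$ afterwards. For a horizon $k\ge N(1+s)$, choose

$$\mu=\sqrt{\frac2\sigma}\,\frac{1+s}k,\qquad \xi^j=\sqrt{2\sigma}\Big(1+s\min\{j/N,1\}-\frac{j(1+s)}k\Big),\quad 0\le j\le k .$$

For $j<k$ we have $\xi^j\ge\sigma\mu$, so $\phi_j$ is minimized at $(\xi^j-\sigma\mu,0)$. The value $\xi^{j+1}$ exceeds $\xi^j-\sigma\mu$ by $\sqrt{2\sigma\varepsilon_j}$, so (4) holds with equality. Moreover,

$$k\big(\Omega(\bar z_k,0)-\Omega(0,\bar x_k)\big)=\mu\sum_{j=1}^k\xi^j\longrightarrow(1+s)^2\qquad(k\to\infty).$$

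This limit equals the numerator in (5), so (5) is asymptotically attained.

The numerator in (6) is $(1+2s/\sqrt{D\sigma}+s/\sqrt N)^2$. If $D\sigma>4$ and $N$ is large, it is smaller than $(1+s)^2$. Hence (6) fails under criterion (4) in that range.

### B. Initialization

The bound (6), unlike (5), needs a condition on $u^0$. Take $A=\rho=1$, $L=2$, $h=0$, and $g(u)=u^2/2$. Use exact updates from $x^0=d^0=0$ and $u^0=1$. Then (6) equals zero. However, $x^1=1/2$ and $z^1=1/4$, so the first gap is $1/32$.

### C. Existence of a multiplier

The printed form of [1, Theorem 1] assumes only that (1) has a solution. This must be read as a solution with a multiplier, as in [10].

To see why, let $A=(1\ \ 0)$ and let $g$ be the indicator function of $\{0\}$. Let $h(\xi,\eta)=-\sqrt{\xi\eta}$ on the nonnegative quadrant and $+\infty$ elsewhere. Every $(0,\eta)$ with $\eta\ge0$ solves (1). There is no saddle point, because $h(\xi,\eta)+z\xi$ is unbounded below for every $z$. Exact updates from $\eta^0>0$ satisfy

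$$\eta^{k+1}-\eta^k=\tfrac\sigma2\sqrt{\xi^{k+1}/\eta^{k+1}},\qquad u^{k+1}=0,\qquad z^{k+1}-z^k=\rho\,\xi^{k+1}.$$

If $\eta^k$ were bounded, then $\sum_{k\ge1}\sqrt{\xi^k}<\infty$ and all iterates would be bounded, contradicting Theorem 1. Hence $\eta^k\to\infty$.

## V. Conclusion

The convergence theorem of Nien and Fessler follows from expanding one square and making one convex comparison. The argument replaces the error term $2A_k+\sqrt{B_k}$ by the sharp term $\sum_{j<k}\sqrt{\varepsilon_j}$. The proof of Theorem 2 uses nothing about $G$ beyond positive definiteness, so it also covers strict diagonal majorizers of $A'A$. As in [1], the analysis does not cover the ordered-subsets algorithm with more than one subset.

## Supplementary material: Proof of Theorem 1

Let $p^k=\arg\min\phi_k$. The function $\sqrt{Q_k}$ is the norm of an affine map with linear part $\sqrt{\rho/2}\,S$. Since $S'S=LI$, it is Lipschitz with constant $\kappa=\sqrt{\rho L/2}$.

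Suppose a saddle point exists. Relative to any saddle point, (8) and (10) with $p=p^k$ and $\varepsilon=0$ give

$$\sqrt{E_{k+1}}-\kappa\delta_k\le\sqrt{Q_k(p^k)}\le\sqrt{E_k}.$$

So $E_k$ and $Q_k(p^k)$ have a common finite limit, and both the iterates and the $p^k$ are bounded. The subsequence argument of Section III-B now applies with $p^k$ in place of $x^{k+1}$ and with $\varepsilon_k=0$. This proves convergence.

For the last assertion, suppose the iterates are bounded. We show that a saddle point exists. Let $\bar p_k=\frac1k\sum_{j<k}p^j$, and let $(z^\star,x^\star)$ be a cluster point of $(\bar z_k,\bar p_k)$.

Fix any $(\hat z,\hat x)\in\operatorname{dom}g^*\times\operatorname{dom}h$, which is all that Section III-A requires. By boundedness, $Q_k(x^{k+1})\le Q_k(p^k)+c\,\delta_k$ for some $c$ independent of $k$. Then (8) and (10) give

$$E_{k+1}+F(z^{k+1})+H(p^k)\le E_k+c\,\delta_k .$$

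Summing and applying Jensen's inequality,

$$F(\bar z_k)+H(\bar p_k)\le\frac1k\Big(E_0+c\sum_{j\ge0}\delta_j\Big).$$

By lower semicontinuity, $F(z^\star)+H(x^\star)\le0$. Hence $(z^\star,x^\star)\in\operatorname{dom}g^*\times\operatorname{dom}h$, and $\Omega(z^\star,\hat x)\le\Omega(\hat z,x^\star)$ for every $(\hat z,\hat x)$ in that set. Taking $\hat z=z^\star$, and separately $\hat x=x^\star$, shows that $(z^\star,x^\star)$ is a saddle point. ∎

## References

[1] H. Nien and J. A. Fessler, "Fast X-ray CT image reconstruction using the linearized augmented Lagrangian method with ordered subsets," with supplementary material, arXiv:1402.4381, 2014.

[2] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, pp. 120–145, 2011.

[3] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Proc. NIPS*, 2011.

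[4] J. Rasch and A. Chambolle, "Inexact first-order primal-dual algorithms," *Comput. Optim. Appl.*, vol. 76, 2020; arXiv:1803.10576.

[5] H. Lu and J. Yang, "On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM," arXiv:2305.02165, 2023.

[6] B. He, L.-Z. Liao, D. Han, and H. Yang, "A new inexact alternating directions method for monotone variational inequalities," *Math. Program.*, vol. 92, pp. 103–118, 2002.

[7] H. Lin, J. Mairal, and Z. Harchaoui, "Catalyst acceleration for first-order convex optimization: from theory to practice," *J. Mach. Learn. Res.*, vol. 18, 2018; arXiv:1712.05654.

[8] K. Liu and J. Hu, "Sharp last-iterate objective bounds for Douglas–Rachford splitting," arXiv:2612.01305, 2026.

[9] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 115–152.

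[10] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, pp. 1283–1313, 2017.
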